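\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\dd}{\,\mathrm{d}}
\title{Sharp rank bounds for Kronecker product approximation of micromagnetic long-range interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Kronecker products are needed to approximate the midpoint collocation matrices of the micromagnetic scalar potential on a box. For a small accuracy $\epsilon=e^{-L}$ in a discrete $L^s$ operator norm, $1\le s\le\infty$, and a quasi-uniform tensor grid of mesh size $h$, the optimal number is $\lambda(2L-\lambda)/\pi^2+\mathcal O(L\log L)$ with $\lambda=\min\{L,\log(1/h)\}$, uniformly in $h$. The lower bound allows arbitrary complex factors and covers Tucker and Tensor Train ranks. In the maximum norm it already holds for the potential of the uniformly magnetized box. On uniform grids we determine the optimal Tucker and Tensor Train ranks up to a factor $1+o(1)$ in the whole range $L\to\infty$, $Lh\to0$. They are given by the same leading term with $Lh$ in place of $h$.
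\end{abstract}

\section{Introduction}
In micromagnetics the state of a ferromagnetic body $\Omega\subset\mathbb R^3$ is described by its magnetization $\boldsymbol m$ \cite{brown}. The stray field couples all points of the body to each other, so its direct evaluation on $N$ cells takes $\mathcal O(N^2)$ operations. Tensor grid methods \cite{exl12,exl,exl25} avoid this cost by approximating the interaction with a short sum of Kronecker products and applying it to data of low rank. Recent experiments support the compressibility of such data \cite{valet}. The cost of these methods is governed by the number $R$ of terms in the sum.

The stray field is $-\nabla\phi$, where $\phi$ is the decaying solution of $\Delta\phi=\nabla\cdot\boldsymbol m$ in $\mathbb R^3$ and $\boldsymbol m$ is extended by zero. Thus
\begin{equation}\label{pot}
\phi(\bx)=\frac1{4\pi}\sum_{q=1}^3\int_\Omega g^{(q)}(\bx-\by)\,m^{(q)}(\by)\dd\by,
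\qquad g^{(q)}(\bx)=\frac{x_q}{|\bx|^3}.
\end{equation}
Exl, Abert, Mauser, Schrefl, Stimming and Suess \cite[Cor.~4]{exl} obtained the rank $R=\mathcal O(L\log L)$ at accuracy $\epsilon=e^{-L}$ for the collocation matrices of \eqref{pot}. Their grid is fixed, and they point out that their estimate is not uniform in the mesh size $h$. For kernels of this type, sinc quadrature and exponential sums give upper bounds of the order $L^2$ or $L\log(1/h)$, depending on the norm and the range of parameters \cite{hk,bh,bm}; see also \cite{tyr,shi}.

The sharpest scalar results known to us are due to Darrow \cite[Thms.~2.1, 3.1]{darrow}. He determines the number of exponentials needed for a power singularity up to $\mathcal O(L\log L)$, with a leading term of the same form as ours. His lower bounds concern sums of exponentials or Gaussians, whereas the factors of a Kronecker product can be arbitrary matrices. For unrestricted factors, Oseledets \cite{osel} proved asymptotically optimal lower bounds for the function $1/(x+y)$. Hasegawa \cite{has} reduces functions of Kronecker sums to their spectra and reports a logarithmic lower bound for the inverse, with non-sharp constants. That reduction uses a separable eigenbasis, which we do not have here.

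In this paper we determine the optimal rank among all Kronecker product approximations. On quasi-uniform grids of a box it equals
\[
R=\frac{\lambda(2L-\lambda)}{\pi^2}+\mathcal O(L\log L),\qquad \lambda=\min\{L,\log(1/h)\}.
\]
The first term dominates when $\log(1/h)/\log L\to\infty$. In particular, the best mesh-independent rank is asymptotic to $L^2/\pi^2$, so the bound of \cite{exl} cannot be made uniform by any construction. The main new ingredient is the lower bound. It holds on every tensor grid and for each Tucker rank, and in the maximum norm it holds even for the single input $\boldsymbol m\equiv\boldsymbol e_q$. On uniform grids we match it more closely for Tucker and Tensor Train ranks, which are of order $L\min\{L,\log(1/(Lh))\}$ when $L$ is large and $Lh$ is small. This can be of smaller order than $L\log(1/h)$. The scalar construction behind the upper bounds is adapted from \cite{bh,darrow}, and we claim no novelty for that method.

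Sec.~\ref{formats} recalls the notions of rank. Sec.~\ref{kron} states the main theorem and proves the general upper and lower bounds. Sec.~\ref{fft} treats uniform grids and FFT evaluation and collects the consequences. Two elementary lemmas are proved in the appendices.

\section{Tensor formats}\label{formats}
We work over $\mathbb C$ with tensors of mode sizes $(n_1,n_2,n_3)$ and put $N=n_1n_2n_3$; see \cite{kolda} for background.

\subsection{Canonical tensors}
The \emph{canonical rank} of a tensor is the least number of elementary tensors whose sum it is. The \emph{Kronecker rank} of $X\in\mathbb C^{N\times N}$ is the least $R$ such that
\begin{equation}\label{kronform}
X=\sum_{k=1}^R U_k^{(1)}\otimes U_k^{(2)}\otimes U_k^{(3)},
\end{equation}
where $U_k^{(p)}\in\mathbb C^{n_p\times n_p}$ acts on the $p$-th index.

\subsection{Tucker tensors and Tensor Trains}
For a tensor $\mathcal Y$, let $\rank_p\mathcal Y$ be the rank of its $p$-th unfolding. For a matrix $X$, let $\rank_pX$ be the least number of terms in a sum $X=\sum_kA_k\otimes B_k$, where $A_k$ acts on the $p$-th index and $B_k$ on the other two. These three numbers are the \emph{Tucker ranks}. The first and the third are the \emph{Tensor Train (TT) ranks}. Each is at most the canonical rank or the Kronecker rank, respectively.

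\section{Kronecker product approximation of the potential}\label{kron}
\subsection{Notation}
Let $\Omega=\prod_{p=1}^3[0,\ell_p]$, scaled so that $\operatorname{diam}\Omega\le1$. A tensor grid is given by partitions of $[0,\ell_p]$ into $n_p$ intervals $I_i^{(p)}$ with midpoints $\xi_i^{(p)}$. Its cells are $\Omega_{\bi}=\prod_pI^{(p)}_{i_p}$, with midpoints $\bxi_{\bi}$. Let $h$ be the largest interval length. The grid is \emph{$\kappa$-quasi-uniform} if all lengths are at least $h/\kappa$. It is \emph{uniform} if, in addition, the intervals of each direction have equal length. We use
\[
\langle c,v\rangle=\sum_{\bi}|\Omega_{\bi}|\,c_{\bi}v_{\bi},\qquad
\|v\|_s=\Big(\sum_{\bi}|\Omega_{\bi}|\,|v_{\bi}|^s\Big)^{1/s},\qquad
\|v\|_\infty=\max_{\bi}|v_{\bi}|,
\]
and write $\|\cdot\|_s$ also for the induced matrix norm.

Throughout, $\epsilon=e^{-L}$ with $L\ge L_0$. The positive constants $L_0$ and $C$ depend only on $\Omega$, and on $\kappa$ where quasi-uniformity is assumed. For $\delta\ge0$ put $\lambda(\delta)=\min\{L,\log_+(1/\delta)\}$, with $\lambda(0)=L$, and
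\begin{equation}\label{Lambda}
\Lambda(\delta)=\frac2{\pi^2}\int_0^{\lambda(\delta)}(L-u)\dd u=\frac{\lambda(\delta)(2L-\lambda(\delta))}{\pi^2},
\qquad K=L+\lambda(h)\log L.
\end{equation}
The quantity $K$ is the size of our remainders. Note that $K\le 2L\log L$ and
\begin{equation}\label{lip}
0\le\Lambda(\delta/\theta)-\Lambda(\delta)\le\tfrac2{\pi^2}L\log\theta\qquad(\theta\ge1).
\end{equation}

\subsection{The collocation matrices and their ranks}
Fix $q\in\{1,2,3\}$ and write $g=g^{(q)}$. Up to a constant factor, the scheme of \cite{exl} represents the $q$-th term of \eqref{pot} by the matrix
\[
G_{\bi\bj}=\int_{\Omega_{\bj}}g(\bxi_{\bi}-\by)\dd\by .
\]
Let $\mathbf 1$ be the tensor of ones. Then $\Phi=G\mathbf 1$ consists of the exact values at the midpoints of
\[
\varphi(\bx)=\int_\Omega g(\bx-\by)\dd\by,
\]
which is $4\pi$ times the potential of the uniformly magnetized box.

Let $R_s$ be the least Kronecker rank, and $T_s$ the least value of $\max_p\rank_pX$, among all $X$ with $\|G-X\|_s\le\epsilon$. Let $R_\Phi$ and $T_\Phi$ be the corresponding minima of the canonical rank and of $\max_p\rank_p\mathcal Y$ among all $\mathcal Y$ with $\|\Phi-\mathcal Y\|_\infty\le\epsilon$. Taking $\mathcal Y=X\mathbf 1$ shows that $R_\Phi\le R_\infty$ and $T_\Phi\le T_\infty$.

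\begin{thm}\label{main}
Let $1\le s\le\infty$ and $L\ge L_0$.
\begin{enumerate}
\item[(i)] On every tensor grid, if $\|G-X\|_s\le\epsilon$ and $\|\Phi-\mathcal Y\|_\infty\le\epsilon$, then
\[
\rank_pX\ge\Lambda(Lh)-CK,\qquad \rank_p\mathcal Y\ge\Lambda(Lh)-CK\qquad(p=1,2,3).
\]
\item[(ii)] On $\kappa$-quasi-uniform grids, $R_s\le\Lambda(h)+CK$. On every tensor grid, $R_\infty\le L^2/\pi^2+CL\log L$.
\item[(iii)] On uniform grids, $T_s\le\Lambda(Lh)+CK$ and $R_s\le\Lambda(\sqrt L\,h)+CK$.
\end{enumerate}
\end{thm}

Parts (ii), (i) and (iii) are proved in Secs.~\ref{upper}, \ref{lower} and \ref{near}, respectively. Both directions are governed by the function
\begin{equation}\label{W}
W(t)=2\log\coth|t|=4\sum_{m\ \mathrm{odd}}\frac{e^{-2m|t|}}m,\qquad W(0)=+\infty,
\end{equation}
and by the following choice of points, which is analyzed in Appendix~\ref{appA}. Linearly decreasing densities are known from rational approximation \cite{tnw}, and part (b) is a variant of \cite[Lemma~2.2]{darrow}.

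\begin{lem}\label{points}
Let $A\ge2$ and $0\le a<b\le A$. Let $\mu$ have the density $\frac2{\pi^2}(A-v)$ on $[a,b]$. Put $J=\lfloor\mu([a,b])\rfloor$ and define $u_j\in[a,b]$ by $\mu([a,u_j])=j$ for $j=0,\dots,J$.
\begin{enumerate}
\item[(a)] For each $i$ we have $\sum_{j\ne i}W(u_i-u_j)\le A-u_i+1$.
\item[(b)] Let $a=0$, and append $\lceil A\rceil$ copies of $0$ and of $b$ to the list of points. Then, with an absolute constant $C_0$, the enlarged list satisfies
\[
\sum_jW(u-u_j)\ge A-u-C_0\log A\qquad(0\le u\le b).
\]
\end{enumerate}
\end{lem}

\subsection{Generalized Gaussian quadrature}
A real space of dimension $m$ is a \emph{Chebyshev space} on an interval if its nonzero elements have at most $m-1$ zeros there. We use the following classical result \cite[Ch.~II]{ks}: for a Chebyshev space of $2R$ continuous functions on a compact interval and an integrable weight that is positive in the interior, there is a quadrature rule with $R$ interior nodes and positive weights that is exact on the space.

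For $\rho>0$ and $\tau>0$ put
\[
f(\rho)=\rho^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty t^{1/2}e^{-\rho t}\dd t,\qquad
f_\tau(\rho)=\frac2{\sqrt\pi}\int_0^\tau t^{1/2}e^{-\rho t}\dd t.
\]
As in \cite{bh,darrow}, we estimate the interpolation error by a Blaschke product.

\begin{lem}\label{blaschke}
Let $\tau>0$ and $\rho_1,\dots,\rho_R>0$, with repetitions allowed. There is a sum $E(\rho)=\sum_{k=1}^R\omega_ke^{-t_k\rho}$ with $\omega_k,t_k>0$ such that
\[
0\le f_\tau(\rho)-E(\rho)\le64R^{3/2}f(\rho)\prod_{j=1}^R\Big(\frac{\rho-\rho_j}{\rho+\rho_j}\Big)^2\qquad(\rho>0).
\]
\end{lem}
\begin{proof}
Consider the span of the functions $t^me^{-\rho_jt}$, where $m\ge0$ is less than twice the multiplicity of $\rho_j$. It has dimension $2R$. By Rolle's theorem, a nonzero element of any such space of exponential polynomials has fewer real zeros, counted with multiplicity, than the dimension. Let $(t_k,\omega_k)$ be the above rule for the weight $2\sqrt{t/\pi}$ on $[0,\tau]$. Then $D=f_\tau-E$ vanishes at each $\rho_j$ to twice its multiplicity.

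Suppose that $D$ had a further positive zero, or a zero of higher order. The rule would then be exact on a space of the same type of dimension $2R+1$. That space contains a nonzero function with double zeros at $t_1,\dots,t_R$. This function has no other zeros and hence has one sign. Its integral is nonzero and its quadrature sum is zero, a contradiction. So $D$ does not change sign on $(0,\infty)$. Since $E$ decays exponentially and $f_\tau$ does not, $D\ge0$.

Fix $\rho>0$ and put $\gamma=\rho/(4R)$. On the half-plane $\Re z\ge\gamma$,
\[
|D(z)|\le f_\tau(\gamma)+E(\gamma)\le2f(\gamma)=16R^{3/2}f(\rho).
\]
Dividing by the Blaschke factors of the zeros $\rho_j>\gamma$ and using the maximum principle gives
\[
D(\rho)\le16R^{3/2}f(\rho)\prod_{j=1}^R\Big(\frac{\rho-\rho_j}{\rho+\rho_j-2\gamma}\Big)^2.
\]
Here the factors with $\rho_j\le\gamma$ could be included because they are at least one. Finally, $\rho+\rho_j-2\gamma\ge(1-\frac1{2R})(\rho+\rho_j)$ and $(1-\frac1{2R})^{-2R}\le4$.
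\end{proof}

\subsection{Separable approximation of $G$}\label{upper}
Put $\epsilon'=\epsilon/L^2$ and $\Psi(r)=\min\{r^{-2},\epsilon'r^{-3}\}$. Then
\begin{equation}\label{Psi}
\int_{|\bx|\le1}\Psi(|\bx|)\dd\bx=4\pi\epsilon'\big(1+\log(1/\epsilon')\big)\le C\epsilon/L.
\end{equation}

\begin{lem}\label{kernel}
For $0\le\delta<1$ there is an exponential sum $E$ with $R\le\Lambda(\delta)+C(L+\lambda(\delta)\log L)$ terms such that
\[
|g(\bx)-x_qE(|\bx|^2)|\le\Psi(|\bx|)\qquad\text{for }\delta\le|\bx|\le1,\ \bx\neq0.
\]
\end{lem}
\begin{proof}
Put $b=-\log\max\{\delta,\epsilon'\}$ and $A=L+(C_0+6)\log L$. Then $b\le A\le2L$ and $b\le2\lambda(\delta)$. The number of points in Lemma~\ref{points}(b) is
\[
R\le\frac2{\pi^2}\int_0^b(A-u)\dd u+2A+3\le\Lambda(\delta)+Cb\log L+CL,
\]
and $R\le L^2$. Apply Lemma~\ref{blaschke} with $\rho_j=e^{-2u_j}$. Choose $\tau$ so large that $f-f_\tau\le\epsilon'f/2$ on $[e^{-2b},1]$.

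For $r=e^{-u}$ with $0\le u\le b$ and $\rho=r^2$, the product in Lemma~\ref{blaschke} equals $\exp(-\sum_jW(u-u_j))$. It is therefore at most $A^{C_0}e^{-A}/r$, and
\[
0\le\frac{f(r^2)-E(r^2)}{f(r^2)}\le\frac{\epsilon'}2+\frac{64L^3(2L)^{C_0}L^{-C_0-6}\epsilon}{r}\le\frac{\epsilon'}r.
\]
Moreover, $0\le E\le f$ everywhere. This gives the bound $r^{-2}$ for all $r$, which also settles the remaining range $\delta\le r<\epsilon'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $X$ be the collocation matrix of the kernel $x_qE(|\bx|^2)$. It has the form \eqref{kronform}: its $k$-th term is $\omega_k$ times the Kronecker product of the matrices with entries
\begin{equation}\label{factors}
\int_{I_j^{(p)}}e^{-t_k(\xi_i^{(p)}-y)^2}\dd y\quad(p\ne q),\qquad
\int_{I_j^{(q)}}(\xi_i^{(q)}-y)\,e^{-t_k(\xi_i^{(q)}-y)^2}\dd y\quad(p=q).
\end{equation}
The diagonals of $G$ and $X$ vanish, because both kernels are odd. Call a pair $\bi\ne\bj$ \emph{far} if $\operatorname{dist}(\bxi_{\bi},\Omega_{\bj})\ge\delta$. Let $Z$ be any matrix that agrees with $G-X$ on some set of far pairs and is zero elsewhere. Then
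\[
|Z_{\bi\bj}|\le\int_{\Omega_{\bj}}\Psi(|\bxi_{\bi}-\by|)\dd\by,
\]
so $\|Z\|_\infty\le C\epsilon/L$ by \eqref{Psi}. With $\delta=0$ we may take $Z=G-X$, which proves the claim for arbitrary grids.

Now let the grid be $\kappa$-quasi-uniform. For $\bi\ne\bj$, $\bx\in\Omega_{\bi}$ and $\by\in\Omega_{\bj}$ we have $|\bxi_{\bi}-\by|\ge h/(2\kappa)$ and $|\bx-\bxi_{\bi}|\le h$. Hence $|\bx-\by|\le(1+2\kappa)|\bxi_{\bi}-\by|$, and therefore $\Psi(|\bxi_{\bi}-\by|)\le(1+2\kappa)^3\Psi(|\bx-\by|)$. It follows that
\[
\sum_{\bi}|\Omega_{\bi}|\,|Z_{\bi\bj}|\le(1+2\kappa)^3\int_{\Omega_{\bj}}\int_\Omega\Psi(|\bx-\by|)\dd\bx\dd\by\le|\Omega_{\bj}|\,C\epsilon/L.
\]
Thus $\|Z\|_1\le C\epsilon/L$, and interpolation gives
\begin{equation}\label{far}
\|Z\|_s\le C\epsilon/L\le\epsilon\qquad(1\le s\le\infty).
\end{equation}
For $\delta=h/(2\kappa)$ all off-diagonal pairs are far, so we may again take $Z=G-X$. Lemma~\ref{kernel} and \eqref{lip} give the rank bound.
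\end{proof}

\subsection{Lower bounds for arbitrary factors}\label{lower}
We test an approximation with elementary tensors that live at one length scale in the first direction and at another in the remaining two. The test values form a matrix of low rank. We show that this matrix is close to one whose smallest singular value can be estimated. Lower bounds through suitably chosen submatrices appear in \cite{osel,has}.

\begin{lem}\label{cauchy}
Let $u_0,\dots,u_J$ be the points of Lemma~\ref{points}(a), and let $\gamma\ge0$. The symmetric matrix
\[
H^{(\gamma)}_{\alpha\beta}=e^{-(u_\alpha+u_\beta)/2}\sech^{1+\gamma}(u_\alpha-u_\beta),\qquad0\le\alpha,\beta\le J,
\]
has smallest eigenvalue at least $\eta:=e^{-A-1}/(J+1)$.
\end{lem}
\begin{proof}
With $\rho_\alpha=e^{-2u_\alpha}$ we have $S_{\alpha\beta}:=\sech(u_\alpha-u_\beta)=2\sqrt{\rho_\alpha\rho_\beta}/(\rho_\alpha+\rho_\beta)$. For every $\theta>0$ the identity
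\[
(\rho_\alpha+\rho_\beta)^{-\theta}=\frac1{\Gamma(\theta)}\int_0^\infty t^{\theta-1}e^{-\rho_\alpha t}e^{-\rho_\beta t}\dd t
\]
shows that the entrywise power $(S_{\alpha\beta}^\theta)$ is positive semidefinite. Cauchy's determinant formula gives $\det S=\prod_{\alpha<\beta}\tanh^2(u_\alpha-u_\beta)>0$, and likewise for the principal minors. By Cramer's rule and Lemma~\ref{points}(a),
\[
\big((H^{(0)})^{-1}\big)_{\alpha\alpha}=e^{u_\alpha}(S^{-1})_{\alpha\alpha}
=\exp\Big(u_\alpha+\sum_{\beta\ne\alpha}W(u_\alpha-u_\beta)\Big)\le e^{A+1}.
\]
The trace of the inverse is thus at most $1/\eta$, which proves the case $\gamma=0$. For $\gamma>0$, the matrix $H^{(\gamma)}-\eta I$ is the Hadamard product of $H^{(0)}-\eta I$ and $(S_{\alpha\beta}^\gamma)$. It is positive semidefinite by the Schur product theorem.
\end{proof}

The next lemma, proved in Appendix~\ref{appB}, provides the test vectors. It needs only a constant multiple of $k$ cells to reproduce polynomials of degree $k$. This is the source of the scale $Lh$ in Theorem~\ref{main}.

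\begin{lem}\label{sample}
Let $k\ge2$, $j\in\{0,1,2\}$ and $[x-w,x+w]\subset[0,\ell_p]$ with $w\ge400kh$. There are real vectors $c,d$, supported on the intervals $I_i=I_i^{(p)}$ contained in $[x-w,x+w]$, such that
\[
\sum_i|I_i|\,c_iP(\xi^{(p)}_i)=P^{(j)}(x),\qquad\sum_id_i\int_{I_i}P(y)\dd y=P(x)
\]
for all polynomials $P$ of degree at most $k$, and
\[
\|c\|_\infty\le Ck^{1+2j}w^{-1-j},\qquad\|d\|_\infty\le Ck/w.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
After a permutation of the coordinates we may assume that the rank in question is $\rank_1$ and that $q\in\{1,2\}$. Put $\nu=q-1$. We may also assume $Lh<1$, since otherwise $\Lambda(Lh)=0$.

\emph{Step 1: the scales.} Put $k=\lceil L\rceil$, $r_*=\min_p\ell_p/40$, and
\[
A=L-16\log L,\qquad a=\log\frac1{r_*},\qquad b'=\log\frac1{9600\sqrt2\,kh},\qquad b=\min\{A,b'\}.
\]
With $\lambda=\lambda(Lh)\le\lambda(h)$ we have $b'\ge\lambda-C$. Reading an integral over an empty interval as zero, we obtain
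\begin{equation}\label{count}
\frac2{\pi^2}\int_{[a,b']}(A-u)_+\dd u\ge\frac2{\pi^2}\int_0^\lambda(A-u)_+\dd u-CL\ge\Lambda(Lh)-CK.
\end{equation}
If $b\le a$, the left side is zero and there is nothing to prove. Otherwise take the points $u_0,\dots,u_J$ of Lemma~\ref{points}(a). By \eqref{count},
\[
\Lambda(Lh)-CK\le J+1\le L^2.
\]

For $0\le\alpha,\beta\le J$ put
\[
\br=\big(e^{-u_\alpha},\ e^{-u_\beta}/\sqrt2,\ e^{-u_\beta}/\sqrt2\big),\qquad w_p=r_p/24,\qquad\Pi=r_1^{1+\nu}r_2r_3.
\]
Then $r_p\le r_*$ and $w_p\ge400kh$. Define $M_{\alpha\beta}=\Pi\,\partial_1^\nu g(\br)$. We have $|\br|^2=2e^{-u_\alpha-u_\beta}\cosh(u_\alpha-u_\beta)$. Therefore
\[
M_{\alpha\beta}=\frac{r_1^2r_2r_3}{|\br|^3}=2^{-5/2}H^{(1/2)}_{\alpha\beta}\quad(q=1),\qquad
M_{\alpha\beta}=-\frac{3r_1^3r_2^2r_3}{|\br|^5}=-\frac3{16}H^{(3/2)}_{\alpha\beta}\quad(q=2).
\]
By Lemma~\ref{cauchy}, the smallest singular value of $M$ is at least $\epsilon L^{14}/C$. A matrix of this size with entries bounded by $CL^{11}\epsilon$ has spectral norm at most $CL^{13}\epsilon$. Hence, for $L\ge L_0$,
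\begin{equation}\label{robust}
\max_{\alpha,\beta}|\widetilde M_{\alpha\beta}-M_{\alpha\beta}|\le CL^{11}\epsilon\quad\Longrightarrow\quad\rank\widetilde M=J+1.
\end{equation}

\emph{Step 2: analyticity.} For any $\br$ with positive entries let $\mathcal D(\br)=\{\bz\in\mathbb C^3:|z_p-r_p|\le r_p/4\}$. If $|\zeta|\le1/4$, then $\Re(1+\zeta)^2\ge1/2$. So $\Re\sum_pz_p^2\ge|\br|^2/2$ on $\mathcal D(\br)$. Thus $g$ extends holomorphically, with
\begin{equation}\label{hol}
|g(\bz)|\le4|\br|^{-2}\qquad(\bz\in\mathcal D(\br)).
\end{equation}
Consider a holomorphic function bounded by $B$ on $\mathcal D(\br)$, and its Taylor polynomial at $\br$ of degree $k$ in each variable. By Cauchy's estimates,
\begin{equation}\label{taylor}
\text{the two differ by at most }CB\,3^{-k}\le CB\epsilon\quad\text{where all }|x_p-r_p|\le r_p/12.
\end{equation}

\emph{Step 3: the operator.} We apply Lemma~\ref{sample} with half-length $w_p$. Let $c^{(p)}$ be the vector $c$ for the centre $r_p+w_p$, with $j=\nu$ for $p=1$ and $j=0$ otherwise. Let $d^{(p)}$ be the vector $d$ for the centre $w_p$. Choose the vectors for $p=1$ in dependence on $\alpha$ only, and those for $p=2,3$ in dependence on $\beta$ only. Put $c=\bigotimes_pc^{(p)}$ and $d=\bigotimes_pd^{(p)}$. Their supports have volume at most $V=8w_1w_2w_3$, and
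\[
\|c\|_\infty\|d\|_\infty\le Ck^8r_1^{-\nu}V^{-2}.
\]
In the expression
\[
\langle c,Gd\rangle=\sum_{\bi,\bj}|\Omega_{\bi}|\,c_{\bi}d_{\bj}\int_{\Omega_{\bj}}g(\bxi_{\bi}-\by)\dd\by,
\]
the $p$-th component of the argument of $g$ lies within $2w_p=r_p/12$ of $r_p$. If $g$ is replaced by its Taylor polynomial at $\br$, the expression equals $\partial_1^\nu g(\br)$ exactly. By \eqref{hol} and \eqref{taylor},
\[
|\langle c,Gd\rangle-\partial_1^\nu g(\br)|\le Ck^8r_1^{-\nu}|\br|^{-2}\epsilon.
\]
H\"older's inequality, with $1/s+1/s'=1$, gives
\[
|\langle c,(G-X)d\rangle|\le\epsilon\|c\|_{s'}\|d\|_s\le\epsilon V\|c\|_\infty\|d\|_\infty\le Ck^8r_1^{-\nu}V^{-1}\epsilon.
\]
Since $r_1r_2r_3\le|\br|^2$ and $r_1r_2r_3\le CV$, the matrix $\widetilde M_{\alpha\beta}=\Pi\langle c,Xd\rangle$ satisfies the hypothesis of \eqref{robust}.

Each term $A_l\otimes B_l$ of $X$ contributes to $\widetilde M_{\alpha\beta}$ a function of $\alpha$ times a function of $\beta$. Hence $\rank_1X\ge\rank\widetilde M=J+1$, which is the first claim.

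\emph{Step 4: uniform magnetization.} Cut $\Omega$ at an interior point $\bx$ into eight boxes. Since $g$ is even or odd in each variable, $\varphi(\bx)$ is a signed sum of the eight values $F(\boldsymbol\sigma)$ with $\sigma_p\in\{x_p,\ell_p-x_p\}$, where
\[
F(\boldsymbol\sigma)=\int_{\prod_p[0,\sigma_p]}g(\by)\dd\by=\sigma_1\sigma_2\sigma_3\int_{[0,1]^3}g(t_1\sigma_1,t_2\sigma_2,t_3\sigma_3)\dd\boldsymbol t.
\]
For complex $\bx\in\mathcal D(\br)$ we have $\boldsymbol\sigma\in\mathcal D(\boldsymbol\sigma^0)$ with $\sigma_p^0\in\{r_p,\ell_p-r_p\}$. Apply \eqref{hol} at the point $(t_p\sigma_p^0)_p$. This shows that $F$ is holomorphic there and bounded by $C\int_\Omega|\by|^{-2}\dd\by$. Consequently $\varphi$ extends holomorphically to $\mathcal D(\br)$ with $|\varphi|\le C$. Differentiation gives
\begin{equation}\label{corners}
\partial_1\partial_2\partial_3\varphi(\bx)=g(\bx)+\psi(\bx),\qquad\psi(\bx)=\sum_{\boldsymbol v\ne0}\pm g(\bx-\boldsymbol v),
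\end{equation}
where $\boldsymbol v$ runs over the seven other corners of $\Omega$.

Now let $c=\bigotimes_pc^{(p)}$, where $c^{(p)}$ belongs to the centre $r_p$, the half-length $w_p$ and the orders $j=1+\nu,1,1$ for $p=1,2,3$. Again the first factor depends only on $\alpha$ and the others only on $\beta$. We have $\Pi\|c\|_1\le Ck^{11}$. By \eqref{taylor}, \eqref{corners} and $\|\Phi-\mathcal Y\|_\infty\le\epsilon$,
\[
\big|\Pi\langle c,\mathcal Y\rangle-M_{\alpha\beta}-\Pi\,\partial_1^\nu\psi(\br)\big|\le Ck^{11}\epsilon.
\]
The matrix with entries $\Pi\langle c,\mathcal Y\rangle$ has rank at most $\rank_1\mathcal Y$.

It remains to remove $\psi$. If $\max_p|z_p|\le4r_*$ and $\boldsymbol v\ne0$ is a corner, then $|\bz|\le|\boldsymbol v|/5$, so $\Re\sum_p(z_p-v_p)^2\ge|\boldsymbol v|^2/2$. Hence $\psi$ is holomorphic and bounded by $C$ on this polydisc. As a function of $r_1$, the expression $\Pi\,\partial_1^\nu\psi(\br)$ is therefore holomorphic and bounded by $C$ for $|r_1|\le3r_*$. Its Taylor polynomial of degree $k$ at $r_1=0$ has error at most $C3^{-k}$ for $0\le r_1\le r_*$, and defines a matrix of rank at most $k+1$. Subtracting this matrix and using \eqref{robust} yields
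\[
\rank_1\mathcal Y\ge(J+1)-(k+1)\ge\Lambda(Lh)-CK.\qedhere
\]
\end{proof}

\section{Uniform grids and FFT evaluation}\label{fft}
\subsection{Exact treatment of the near field}\label{near}
On a uniform grid it is cheaper to store the short-range interactions exactly than to resolve them by Gaussians. Splitting a kernel in this way is in the spirit of the range-separated format \cite{bkk}.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Let $\theta\in\{L,\sqrt L\}$, $m=\lceil\theta\rceil$ and $\delta=\theta h/\kappa$. Take $X$ as in Sec.~\ref{upper} for this $\delta$, or $X=0$ if $\delta\ge1$. By Lemma~\ref{kernel} and \eqref{lip}, its Kronecker rank is at most $\Lambda(\theta h)+CK$. All pairs with $|\bi-\bj|_\infty>m$ are far, and for $\delta\ge1$ there are no such pairs.

The entries of $G-X$ depend only on $\bi-\bj$; denote them by $e_{\bi-\bj}$. Let $S_l$ be the matrix with ones where $i-j=l$ and zeros elsewhere. Put
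\[
X_0=\sum_{|\boldsymbol l|_\infty\le m}e_{\boldsymbol l}\,S_{l_1}\otimes S_{l_2}\otimes S_{l_3}.
\]
Then $\|G-X-X_0\|_s\le\epsilon$ by \eqref{far}. Grouping the terms by $l_p$ shows that $\rank_pX_0\le2m+1$ for each $p$. Grouping them by $(l_1,l_2)$ shows that the Kronecker rank of $X_0$ is at most $(2m+1)^2$. The first bound is $\mathcal O(L)$ for $\theta=L$, and the second is $\mathcal O(L)$ for $\theta=\sqrt L$.
\end{proof}

\subsection{Resulting ranks and complexity}
\begin{cor}\label{cor}
Let $1\le s\le\infty$, and let $Q$ be any of $R_s,T_s,R_\Phi,T_\Phi$.
\begin{enumerate}
\item[(a)] On $\kappa$-quasi-uniform grids, $Q=\Lambda(h)+\mathcal O(L\log L)$. In particular,
\[
Q=\frac{L^2}{\pi^2}+\mathcal O(L\log L)\quad\text{if }h\le\epsilon,\qquad
Q\sim\frac3{\pi^2}\log^2\frac1h\quad\text{if }\epsilon=h^2\to0.
\]
\item[(b)] Fix $\eta>0$. On $\kappa$-quasi-uniform grids with $h\le L^{-1-\eta}$ and $L$ sufficiently large, $Q$ lies between two positive multiples of $L\min\{L,\log(1/h)\}$, with constants depending on $\Omega,\kappa,\eta$.
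\item[(c)] On uniform grids, $T_s$, $T_\Phi$ and the corresponding optimal TT ranks equal $\Lambda(Lh)+\mathcal O(K)$. They are asymptotic to $\Lambda(Lh)$ whenever $L\to\infty$ and $Lh\to0$.
\item[(d)] The supremum over all tensor grids of the distance, in $\|\cdot\|_\infty$, from $G$ to the matrices of Kronecker rank at most $R$ is $\exp(-\pi\sqrt R+\mathcal O(\log R))$ as $R\to\infty$.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorem~\ref{main}(i),(ii) and \eqref{lip}.

For (b) and (c), note that $L\lambda(\delta)\le\pi^2\Lambda(\delta)\le2L\lambda(\delta)$ and $\lambda(h)\le\lambda(Lh)+\log L$. Hence $K=o(\Lambda(Lh))$ when $L\to\infty$ and $Lh\to0$. Together with Theorem~\ref{main}(i),(iii), this gives (c). Under the hypothesis of (b) we also have $\lambda(Lh)\ge\frac\eta{1+\eta}\lambda(h)$, and (b) follows from Theorem~\ref{main}(i),(ii).

For (d), take $L=\pi\sqrt R\pm C'\log R$ with $C'$ large. With the minus sign, Theorem~\ref{main}(ii) gives $R_\infty\le R$ on all grids. With the plus sign, Theorem~\ref{main}(i) gives $R_\infty>R$ on all sufficiently fine grids.
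\end{proof}

On uniform grids the factors \eqref{factors} and those of $X_0$ are Toeplitz matrices, so the FFT evaluation of \cite{exl} applies. With $n=\max_pn_p$ and $\epsilon=h^2$, an elementary tensor is mapped to its potential in $\mathcal O(n\log^3n)$ operations once the factors are known. By Theorem~\ref{main}(i), every canonical, Tucker or TT approximation of $\Phi$ with this accuracy in the maximum norm has at least a constant times $n\log^2n$ entries in its dense factor matrices. For these output formats the evaluation is thus optimal up to one logarithm.

\begin{rmk}
If $1/h=L\log L$ on a uniform grid, Corollary~\ref{cor}(c) gives $T_s\sim\frac2{\pi^2}L\log\log L$, whereas $L\log(1/h)\sim L\log L$. For the Kronecker rank, the leading terms $\Lambda(Lh)$ and $\Lambda(\sqrt L\,h)$ of our bounds can differ by up to $\pi^{-2}L\log L$. When $1/h=L^{1+\eta}$ with fixed $\eta>0$, we therefore obtain the order of $R_s$ but not its leading constant. For $Lh\ge1$ the lower bound is void. We have not optimized $C$ and $L_0$.
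\end{rmk}

\section{Conclusion}
For the midpoint collocation matrices of the micromagnetic potential on quasi-uniform grids of a box, we have determined the optimal Kronecker rank up to $\mathcal O(L\log L)$, uniformly in the mesh size. When $\log(1/h)/\log L\to\infty$, sums of Gaussians are optimal to leading order, even against Tucker and TT approximations with arbitrary factors. In the maximum norm the same ranks are already forced by uniform magnetization. On uniform grids the optimal Tucker and TT ranks are now known asymptotically whenever the number of cells per direction grows faster than $L$ and $L\to\infty$.

\appendix
\section{Distribution of the points}\label{appA}
\begin{proof}[Proof of Lemma~\ref{points}]
The function $W$ is even and decreases on $(0,\infty)$. From \eqref{W},
\[
\int_{\mathbb R}W(t)\dd t=\frac{\pi^2}2,\qquad
\int_{\mathbb R}|t|\,W(t)\dd t=2\sum_{m\ \mathrm{odd}}m^{-3}<\frac{\pi^2}2,\qquad
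W(u+t)\le e^{-2t}W(u)\quad(u,t\ge0).
\]

(a) For $j\ne i$, consider the interval between $u_j$ and its neighbour in the direction of $u_i$. It has $\mu$-mass one, and $W(u_i-v)\ge W(u_i-u_j)$ on it. These intervals do not overlap. Since $A-v\le A-u_i+|u_i-v|$, we obtain
\[
\sum_{j\ne i}W(u_i-u_j)\le\int W(u_i-v)\dd\mu(v)\le A-u_i+1.
\]

(b) The points $u_0,\dots,u_J$ divide $[0,b]$ into intervals of mass at most one. Select one that contains $u$. On each other interval, $W(u-\cdot)$ is at most its value at the endpoint nearest to $u$. These endpoints are distinct members of $u_0,\dots,u_J$. On the selected interval the density is at most $A$. As $W(t)\le2\log(1+1/|t|)$, that interval contributes at most
\[
W(1/A)+A\int_{|t|\le1/A}W(t)\dd t\le C_0\log A
\]
to $\int W(u-v)\dd\mu(v)$. Hence
\[
\sum_{j=0}^JW(u-u_j)\ge\int_0^bW(u-v)\dd\mu(v)-C_0\log A.
\]
By symmetry, $\frac2{\pi^2}\int_{\mathbb R}W(u-v)(A-v)\dd v=A-u$. The parts $v<0$ and $v>b$ of this integral are at most
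\[
\frac2{\pi^2}W(u)\int_0^\infty e^{-2t}(A+t)\dd t\le A\,W(u)
\quad\text{and}\quad
\frac2{\pi^2}W(b-u)\int_0^\infty e^{-2t}A\dd t\le A\,W(b-u).
\]
They are compensated by the appended copies of $0$ and $b$.
\end{proof}

\section{Reproduction of polynomials from grid data}\label{appB}
We use three classical inequalities for a real polynomial $P$ of degree at most $m$ \cite{be}, where $\|P\|=\max_{[-1,1]}|P|$:
\begin{itemize}
\item Markov's inequality, $\|P'\|\le m^2\|P\|$;
\item Bernstein's inequality, $|P'(t)|\le m\|P\|/\sqrt{1-t^2}$ for $|t|<1$;
\item Chebyshev's growth bound, in the form $\|P\|\le4^m\max_{|t|\le1/2}|P(t)|$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{sample}]
By scaling we may assume that $x=0$, $w=1$ and $|I_i|\le1/(400k)$. Let $P\ne0$ be real of degree at most $k$. Put $Q(t)=(1-t^2)^kP(t)$ and $B=\|Q\|$. The growth bound gives $\|P\|\le4^k(4/3)^kB$. For $0.95\le|t|\le1$ we have $1-t^2<1/10$, so $|Q(t)|\le(16/30)^kB<B$. Thus $|Q(t_0)|=B$ at some point with $|t_0|<0.95$.

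By Bernstein's inequality, $|Q'|\le11kB$ on $[-0.96,0.96]$. Hence $|P|\ge|Q|\ge B/2$ on $[t_0,t_0+1/(100k)]$. The intervals $I_i$ contained in this set have total length at least $1/(200k)$. For any choice of points $\eta_i\in I_i$ it follows that
\[
B\le400k\sum_{I_i\subset[-1,1]}|I_i|\,|P(\eta_i)|.
\]
We have $P(0)=Q(0)$, $P'(0)=Q'(0)$ and $P''(0)=Q''(0)+2kQ(0)$. Markov's inequality therefore gives
\begin{equation}\label{mz}
|P^{(j)}(0)|\le Ck^{1+2j}\sum_{I_i\subset[-1,1]}|I_i|\,|P(\eta_i)|\qquad(j=0,1,2).
\end{equation}

Take the midpoints for $\eta_i$. Then \eqref{mz} says that $(|I_i|P(\xi_i^{(p)}))_i\mapsto P^{(j)}(0)$ is a well-defined functional of norm at most $Ck^{1+2j}$ on a subspace of $\ell^1$. Its Hahn--Banach extension is represented by the required vector $c$. By the mean value theorem, \eqref{mz} also holds with $|\int_{I_i}P|$ in place of $|I_i||P(\eta_i)|$. The same argument with $j=0$ then gives $d$.
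\end{proof}

\end{document}
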